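\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[compact]{titlesec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\uzeta}{\underline{\zeta}}
\newcommand{\ozeta}{\overline{\zeta}}
\newcommand{\Lip}{\mathcal L_\lambda}
\providecommand{\mypara}[1]{\smallskip\noindent\emph{#1} }
\providecommand{\myparab}[1]{\smallskip\noindent\textbf{#1} }

\title{From Trees to Intervals: A Sharp, Horizon-Free Error Bound\\ for Hedging under Adversarial Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the price of an option when an adversary picks each of $\tau$ returns from an interval $[-\uzeta,\ozeta]$. For a non-decreasing $L$-Lipschitz payoff and initial stock price $S_0$, Lam and Liu showed that restricting the returns to a grid of step $\epsilon$ changes the price by $O(\sqrt\epsilon\,\tau LS_0)$. We prove that the error does not accumulate over the rounds, provided the grid contains the zero return: it is at most $\epsilon LS_0/(4(1-\uzeta))$ for every $\tau$. For a geometric grid of ratio $\rho$ through the zero return, the worst-case error is exactly $\frac{\sqrt\rho-1}{\sqrt\rho+1}LS_0$, the same as in a single round. The proof is an online reduction that turns any hedge for the grid into a hedge for the interval by following two grid paths at once. It yields a pricing and hedging algorithm whose running time is nearly linear in the inverse accuracy, and it extends to non-monotone, American and path-dependent payoffs. Without the zero return, or with two assets, the error can be of order $\epsilon\sqrt\tau$.
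\end{abstract}

\section{Introduction}\label{sec:intro}
The seller of a European \emph{option} promises to pay $g(S_\tau)$, where $S_\tau$ is the price of a stock after $\tau$ rounds of trading. The seller can \emph{hedge} this promise by trading the stock. The least capital that covers the payment in every scenario is an upper bound on any arbitrage-free price. In the binomial model~\cite{CRR79} each return takes one of two values, and this capital is found by backward induction on a tree. In the adversarial model that we consider, nature may pick any return in an interval $[-\uzeta,\ozeta]$ after seeing the seller's position.

For convex $g$, nature needs only the two ends of the interval, and the binomial tree gives the exact answer~\cite{ber05,Roorda05,Kol11,LL14}. For a payoff such as a call spread or a butterfly, the interior returns matter too. Lam and Liu~\cite{LL14} therefore replace the interval by a grid of step $\epsilon$. Their main theorem~\cite[Theorem~4.3]{LL14} compares the true upper bound $g_0(S_0)$ with the value $\hat g_0(S_0)$ of the resulting multinomial tree: for non-decreasing $L$-Lipschitz $g$,
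\begin{equation}\label{eqn:old}
0\le g_0(S_0)-\hat g_0(S_0)\le C_1\sqrt\epsilon\,L\tau S_0 .
\end{equation}
This leaves two questions.

\emph{Q1. What is the true discretization error, and must it grow with the number of rounds?}

\emph{Q2. How can a hedge computed on the tree be used against an adversary who leaves the tree?}

Several other works compare finite and continuous market models. Nakajima et~al.~\cite{NKTT12} study upper hedging prices in multinomial games through linear programming. Dolinsky and Soner~\cite{DS14} transfer portfolios between a price grid and the continuum to prove a duality theorem. Bayraktar et~al.~\cite{BHZ15} obtain a convergence rate for price grids over a fixed horizon, in a model that constrains the price at each date rather than each return. Smirnov~\cite{Smi20} studies the sensitivity of the backward recursion for general compact sets of price increments. Recently Zhang~\cite{Zha26} extended a hedge from an endpoint tree to intervals of returns by interpolating dollar positions; that argument is for puts and relies on convexity. For non-convex payoffs with constrained returns, we know of no earlier error bound that is uniform in $\tau$.

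\myparab{Our work and contribution.} The proof of \eqref{eqn:old} bounds the error of each round and adds up the results. A sharper one-round estimate improves it to $\epsilon L\tau S_0/4$ (Appendix~\ref{asec:cor}). Since a single round can already lose $\epsilon LS_0/4$, adding up worst cases goes no further. We work with the hedging strategies instead, and make three contributions.

1. We remove the dependence on $\tau$ and find the optimal constant. Suppose the grid contains the zero return, and consecutive gross returns have ratio at most $\rho$. Then
\begin{equation}\label{eqn:new}
0\le g_0(S_0)-\hat g_0(S_0)\le\frac{\sqrt\rho-1}{\sqrt\rho+1}\,LS_0 ,
\end{equation}
and the upper bound is attained for every $\tau$ and $\rho$. For a grid of step $\epsilon$ it is at most $\epsilon LS_0/(4(1-\uzeta))$. The intervals may change from round to round. Monotonicity may be dropped if $L$ is replaced by $2L$. See Theorem~\ref{thm:main}.

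2. We convert any tree strategy into a strategy for the full game. The trader keeps two tree paths that enclose the true price and never stray from it by more than a factor $\rho$. The trader's wealth is always at least the interpolation of the wealths on these two paths. The conversion does not depend on the payoff. See Section~\ref{sec:merge} and Theorem~\ref{thm:sim}; Section~\ref{sec:american} applies it to American and path-dependent options.

3. We compute the price to within $\delta S_0$, together with a hedge, in $\tilde O(\tau^2(1+L/\delta))$ operations for a fixed interval (Theorem~\ref{thm:alg}). The dependence on $1/\delta$ is optimal up to logarithms among deterministic algorithms in the oracle model.

In the Appendix we also show that the hypotheses of \eqref{eqn:new} matter. If zero lies midway between two points of the grid of~\cite{LL14}, the worst-case error is $\Theta(\min\{1,\epsilon\sqrt\tau\}LS_0)$ (Appendix~\ref{asec:nozero}). With two assets the error can be of order $\epsilon\sqrt\tau$ even when the grid contains zero (Appendix~\ref{asec:two}). Price jumps are treated in Appendix~\ref{asec:jump}.

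\section{Our model}\label{sec:model}
We use the model of~\cite{LL14}, with no transaction costs and zero interest rate. In round $t\in\{1,\dots,\tau\}$ the trader chooses a number $k$ of shares, as a function of the past prices. Nature then chooses a return in $\mathcal U_t=[-\uzeta_t,\ozeta_t]$, where $0<\uzeta_t<1$ and $\ozeta_t>0$. Writing $d_t=1-\uzeta_t$ and $u_t=1+\ozeta_t$, this means that $S_t\in[d_tS_{t-1},u_tS_{t-1}]$. The trader's wealth becomes $W_t=W_{t-1}+k(S_t-S_{t-1})$, an affine function of $S_t$.

\mypara{Upper bound.} For a payoff $\Phi(S_1,\dots,S_\tau)$, the price upper bound $V(\Phi)$ is the infimum of the capitals $W_0$ from which some strategy achieves $W_\tau\ge\Phi$ on every path.

\mypara{Lower bound.} The price lower bound is $-V(-\Phi)$. Our main theorem applies to $-g$ whenever it applies to $g$, so we discuss upper bounds only.

\myparab{Grids.} A \emph{grid} for $[d,u]$, where $0<d<1<u$, is a finite set $G\subset[d,u]$ containing $d$ and $u$. Its \emph{ratio} is the largest ratio of two consecutive points. It is \emph{centered} if $1\in G$, that is, if it allows the zero return. Any grid can be centered by adding one point. Given grids $G_t$ for $[d_t,u_t]$, a \emph{tree path} is a path with $S_t/S_{t-1}\in G_t$ for all $t$. We write $\hat V(\Phi)$ for the upper bound when nature is restricted to tree paths. It is attained, being the value of a finite linear program, and $\hat V(\Phi)\le V(\Phi)$. We set
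\[
\gamma(\rho)=\frac{\sqrt\rho-1}{\sqrt\rho+1}=\tanh\frac{\ln\rho}{4}\le\frac{\ln\rho}4\le\frac{\rho-1}4 .
\]

\myparab{Payoff functions.} For $\lambda>0$, let $\Lip$ be the set of functions $g$ on $[0,\infty)$ for which there are real numbers $L_-$ and $L_+=L_-+\lambda$ with
\begin{equation}\label{eqn:slopes}
L_-(y-x)\le g(y)-g(x)\le L_+(y-x)\qquad\text{for all }x\le y .
\end{equation}
A monotone $L$-Lipschitz payoff has $\lambda=L$, and an arbitrary $L$-Lipschitz payoff has $\lambda=2L$. Algorithms access $g$ through an oracle. Oracle calls and operations on real numbers have unit cost.

\myparab{Backward induction.} For a grid $G$, or for $G=[d,u]$, and for continuous $f$, define
\begin{equation}\label{eqn:T}
T_Gf(x)=\min\{\ell(x):\ \ell\text{ affine},\ \ell\ge f\text{ on }xG\}=\max\{\E f(xY):\ Y\in G,\ \E Y=1\}.
\end{equation}
The maximum is over random variables $Y$, and the equality is linear programming duality~\cite[Proposition~3.1]{LL14}. For $g\in\Lip$, put $g_\tau=\hat g_\tau=g$ and
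\[
g_{t-1}=T_{[d_t,u_t]}\,g_t,\qquad \hat g_{t-1}=T_{G_t}\,\hat g_t .
\]
For the payoff $g(S_\tau)$, the first form in \eqref{eqn:T} gives $V=g_0(S_0)$ and $\hat V=\hat g_0(S_0)$. By the second form, each of these is the maximum of $\E g(S_\tau)$ over martingales with the allowed returns. The second form also shows, as in~\cite[Lemma~4.1]{LL14}, that every $g_t$ and $\hat g_t$ satisfies \eqref{eqn:slopes}. Indeed, if $f$ satisfies \eqref{eqn:slopes} then so does $x\mapsto\E f(xY)$, and the property is preserved by suprema.

\section{Merging two hedges in a single round}\label{sec:merge}
Fix $\rho>1$. The true price is usually not a node of the tree, so we represent it as an average of two nearby nodes.

\begin{definition}
A \emph{bracket} of $x>0$ consists of points $x_1\le x\le x_2$ with $x_2\le\rho x_1$, and weights $p_1,p_2\ge0$ with $p_1+p_2=1$ and $p_1x_1+p_2x_2=x$.
\end{definition}

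Imagine two traders on the tree, one at $x_1$ and one at $x_2$. Trader $i$ holds $k_i$ shares, and will have wealth $\ell_i(v)=c_i+k_iv$ if the price in that game moves to $v$. We own the interpolated wealth $p_1\ell_1(x_1)+p_2\ell_2(x_2)$. We want a position that, whatever nature does, leaves us with at least an interpolated wealth in the next round, over a bracket that obeys the \emph{same} bound $\rho$.

The position is
\begin{equation}\label{eqn:rule}
k=\begin{cases}
\dfrac{p_1k_1x_1+p_2k_2x_2}{x}&\text{if }k_1\le k_2\text{ or }x_1=x_2,\\[3mm]
\operatorname{median}\Big\{k_1,\ k_2,\ \dfrac{\ell_2(x_2)-\ell_1(x_1)}{x_2-x_1}\Big\}&\text{otherwise.}
\end{cases}
\end{equation}
The first line interpolates the dollar positions, which is the rule that Zhang~\cite{Zha26} uses under convexity. The second line handles the case in which the position decreases with the price. Our wealth in the next round is
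\begin{equation}\label{eqn:ell}
\ell(v)=p_1\ell_1(x_1)+p_2\ell_2(x_2)+k(v-x).
\end{equation}

\begin{lemma}\label{lem:merge}
Let $(x_1,x_2;p_1,p_2)$ be a bracket of $x$, let $\ell_1,\ell_2$ be affine functions, and define $\ell$ by \eqref{eqn:rule} and \eqref{eqn:ell}. Let $G$ be any centered grid of ratio at most $\rho$, for any interval $[d,u]$. For every $w\in[dx,ux]$ there are indices $i_1,i_2\in\{1,2\}$ and a bracket $(w_1,w_2;q_1,q_2)$ of $w$ such that $w_1\in x_{i_1}G$, $w_2\in x_{i_2}G$ and
\begin{equation}\label{eqn:cost}
\ell(w)\ge q_1\ell_{i_1}(w_1)+q_2\ell_{i_2}(w_2).
\end{equation}
They can be found in $O(\log|G|)$ operations.
\end{lemma}

\begin{proof}
Call the right side of \eqref{eqn:cost} the \emph{cost} of the bracket. We use two kinds of candidates.
\begin{itemize}
\item \emph{Split $i$}, for $i\in\{1,2\}$, is available when $dx_i\le w\le ux_i$. It takes $i_1=i_2=i$ and two consecutive points of $x_iG$ that enclose $w$. Its cost is $\ell_i(w)$.
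\item \emph{Shift $s$}, for $s\in\{d,1,u\}$, is available when $x_1<x_2$ and $sx_1\le w\le sx_2$. It takes $(i_1,i_2)=(1,2)$ and $(w_1,w_2)=(sx_1,sx_2)$.
\end{itemize}
Both kinds satisfy $w_2\le\rho w_1$. There are at most five candidates, and the splits are found by binary search. Let $B(w)$ be the least cost of an available candidate, with $B(w)=\infty$ if there is none. We must show that $B(w)\le\ell(w)$.

If $x_1=x_2$, both splits are available and $\ell=p_1\ell_1+p_2\ell_2$, so we are done. Assume $x_1<x_2$. For $s\in[w/x_2,w/x_1]$ put
\[
\theta(s)=\frac{w/s-x_1}{x_2-x_1}\in[0,1],\qquad
\phi(s)=(1-\theta(s))\,\ell_1(sx_1)+\theta(s)\,\ell_2(sx_2).
\]
When shift $s$ is available, its cost is $\phi(s)$. Note that $\theta$ is decreasing and $\theta(w/x)=p_2$.

\mypara{Case 1: $k_1\le k_2$.} By \eqref{eqn:rule} and \eqref{eqn:ell},
\[
\ell(w)=p_1\ell_1(x_1w/x)+p_2\ell_2(x_2w/x)=\phi(w/x).
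\]
Expanding the definition of $\phi$ gives
\[
(x_2-x_1)\,\phi(s)=C+(k_1-k_2)x_1x_2\,s+(c_2-c_1)\frac ws ,
\]
where $C$ does not depend on $s$. So $\phi$ is concave if $c_2\le c_1$, and decreasing if $c_2>c_1$. In either case its minimum over the interval $J=[d,u]\cap[w/x_2,w/x_1]$ is attained at an endpoint $s^*$. Since $w/x\in J$, we have $\phi(s^*)\le\ell(w)$.

If $s^*=w/x_i$, then split $i$ is available, and its cost is $\ell_i(w)=\phi(s^*)$. Otherwise $s^*\in\{d,u\}$ and shift $s^*$ is available. Hence $B(w)\le\phi(s^*)\le\ell(w)$.

\mypara{Case 2: $k_1>k_2$.} The function $D=\ell_2-\ell_1$ is now decreasing, and
\[
\phi(s)=\ell_1(w)+\theta(s)D(sx_2)=\ell_2(w)-(1-\theta(s))D(sx_1).
\]
Writing $z^+=\max\{z,0\}$, we claim that
\begin{align}
B(w)&\le\ell_1(w)+p_2\,D(x_2)^+,\label{eqn:B1}\\
B(w)&\le\ell_2(w)+p_1\,(-D(x_1))^+.\label{eqn:B2}
\end{align}
For \eqref{eqn:B1}, note that $w\ge dx\ge dx_1$. If $w\le ux_1$, split 1 gives the claim. Otherwise $ux_1<w\le ux\le ux_2$, so shift $u$ is available. It gives the claim because $\theta(u)\le p_2$ and $D(ux_2)\le D(x_2)$.

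For \eqref{eqn:B2}, note that $w\le ux_2$. If $w\ge dx_2$, use split 2. Otherwise $dx_1\le dx\le w<dx_2$, so shift $d$ is available. It gives the claim because $1-\theta(d)\le p_1$ and $-D(dx_1)\le-D(x_1)$.

The third entry of the median in \eqref{eqn:rule} is
\[
\sigma=k_1+\frac{D(x_2)}{x_2-x_1}=k_2+\frac{D(x_1)}{x_2-x_1}.
\]
If $D(x_2)\ge0$, then $k=k_1$ and $\ell=\ell_1+p_2D(x_2)$, so \eqref{eqn:B1} finishes the proof. If $D(x_1)\le0$, then $k=k_2$ and $\ell=\ell_2-p_1D(x_1)$, so \eqref{eqn:B2} does.

There remains the case $D(x_1)>0>D(x_2)$, in which $k=\sigma$. The concave function $\mu=\min\{\ell_1,\ell_2\}$ equals $\ell_i$ at $x_i$, so $\ell$ is its chord through $x_1$ and $x_2$. If $w\notin[x_1,x_2]$, then $\ell(w)\ge\mu(w)$ by concavity, and $\mu(w)\ge B(w)$ by \eqref{eqn:B1} and \eqref{eqn:B2}. If $w\in[x_1,x_2]$, then shift 1 is available and costs exactly $\ell(w)$.
\end{proof}

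The zero return is used only in the last sentence of the proof.

\section{Error bounds and algorithms for non-convex payoffs}\label{sec:non-convex}
We now apply Lemma~\ref{lem:merge} in every round.

\myparab{The hedging strategy.} Fix any strategy on the tree and any initial capital $W_0$. For a tree path $\omega=(\omega_0,\dots,\omega_t)$ with $\omega_0=S_0$, let $\hat W(\omega)$ be the wealth of this strategy at the end of $\omega$. Let $\hat k(\omega)$ be the number of shares that it holds next.

\begin{theorem}\label{thm:sim}
Suppose all grids $G_t$ are centered and have ratio at most $\rho$. There is a strategy for the full game, with the same initial capital $W_0$, that has the following property. Along every price path and at every time $t$, it maintains two tree paths $\omega^1,\omega^2$ of length $t$ and weights $p_1,p_2$ such that
\begin{enumerate}
\item[(i)] $(\omega^1_t,\omega^2_t;p_1,p_2)$ is a bracket of $S_t$;
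\item[(ii)] $S_s/\rho\le\omega^i_s\le\rho S_s$ for all $s\le t$ and $i=1,2$;
\item[(iii)] $W_t\ge p_1\hat W(\omega^1)+p_2\hat W(\omega^2)$.
\end{enumerate}
In round $t$ it makes two calls to the tree strategy and $O(\log|G_t|)$ further operations.
\end{theorem}

\begin{proof}
At time 0 take $\omega^1=\omega^2=(S_0)$ and $p_1=1$. Suppose (i)--(iii) hold at time $t<\tau$. Put
\[
x=S_t,\qquad x_i=\omega^i_t,\qquad \ell_i(v)=\hat W(\omega^i)+\hat k(\omega^i)(v-x_i),
\]
and hold the number $k$ of shares given by \eqref{eqn:rule}. After nature reveals $w=S_{t+1}$, apply Lemma~\ref{lem:merge} with $G=G_{t+1}$. For $j=1,2$, let $\tilde\omega^j$ be $\omega^{i_j}$ followed by $w_j$, and give it weight $q_j$. (Paths are stored with parent pointers, so nothing is copied.)

Each $\tilde\omega^j$ is a tree path, and $\hat W(\tilde\omega^j)=\ell_{i_j}(w_j)$. Property (i) is part of the lemma. Property (ii) is inherited for $s\le t$, and follows from $w_1\le w\le w_2\le\rho w_1$ for $s=t+1$. Finally, (iii) at time $t$ says that $W_t\ge\ell(x)$, so
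\[
W_{t+1}=W_t+k(w-x)\ge\ell(w)\ge q_1\hat W(\tilde\omega^1)+q_2\hat W(\tilde\omega^2).\qedhere
\]
\end{proof}

\myparab{Analysis.} Property (iii) has no error term. The only loss occurs at maturity, when we interpolate the payoff. The next lemma bounds it.

\begin{lemma}\label{lem:interp}
Let $g\in\Lip$ and let $(x_1,x_2;p_1,p_2)$ be a bracket of $x$. Then
\[
g(x)-p_1g(x_1)-p_2g(x_2)\le\lambda\min\Big\{\gamma(\rho)\,x,\ \frac{x_2-x_1}4\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume $x_1<x_2$. Let
\[
e=p_1(x-x_1)=p_2(x_2-x)=\frac{(x_2-x)(x-x_1)}{x_2-x_1}\le\frac{x_2-x_1}4 .
\]
By \eqref{eqn:slopes}, the left side in the lemma is at most $L_+p_1(x-x_1)-L_-p_2(x_2-x)=\lambda e$. Moreover,
\[
\frac ex=\frac{x_1+x_2-x-x_1x_2/x}{x_2-x_1}\le\frac{(\sqrt{x_2}-\sqrt{x_1})^2}{x_2-x_1}=\gamma(x_2/x_1)\le\gamma(\rho).\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
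Suppose all grids $G_t$ are centered and have ratio at most $\rho$. For every $\tau$ and every $g\in\Lip$,
\begin{equation}\label{eqn:main}
0\le g_0(S_0)-\hat g_0(S_0)\le\frac{\sqrt\rho-1}{\sqrt\rho+1}\,\lambda S_0 .
\end{equation}
If the neighbors of $1$ in each grid are $1/\rho$ and $\rho$, then for every $\tau\ge1$ the upper bound is attained by a non-decreasing $\lambda$-Lipschitz payoff with $g(0)=0$.
\end{theorem}

\begin{proof}
The first inequality is $\hat V\le V$. For the second, take a tree strategy that starts from $\hat g_0(S_0)$ and covers $g$ on every tree path. Convert it by Theorem~\ref{thm:sim}. On every path of the full game, (i), (iii) and Lemma~\ref{lem:interp} give
\[
W_\tau\ge p_1g(\omega^1_\tau)+p_2g(\omega^2_\tau)\ge g(S_\tau)-\lambda\gamma(\rho)S_\tau .
\]
Now buy $\lambda\gamma(\rho)$ more shares at time 0 and keep them until maturity. They cost $\lambda\gamma(\rho)S_0$, and the combined portfolio covers $g(S_\tau)$. This proves \eqref{eqn:main}. The last claim is Proposition~\ref{prop:tight} with $\alpha=1-1/\rho$ and $\beta=\rho-1$.
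\end{proof}

For the tree of~\cite{LL14} we obtain the following replacement for \eqref{eqn:old}, proved in Appendix~\ref{asec:cor}. Under the hypotheses of~\cite{LL14} one takes $\lambda=L$.

\begin{corollary}\label{cor:arith}
Let $g\in\Lip$, and let the returns in each round be restricted from $[-\uzeta,\ozeta]$ to $\hat{\mathcal U}=\{-\uzeta,-\uzeta+\epsilon,\dots,\ozeta\}$. Then
\[
0\le g_0(S_0)-\hat g_0(S_0)\le\frac{\lambda\epsilon S_0}4\cdot
\begin{cases}
\min\big\{\tau,\ \frac1{1-\uzeta}\big\}&\text{if $0$ belongs to, or is added to, }\hat{\mathcal U},\\[2mm]
\min\big\{\tau,\ \frac1{1-\uzeta}+2\sqrt\tau\big\}&\text{otherwise.}
\end{cases}
\]
\end{corollary}

\myparab{Our algorithm.} A small grid does not by itself give a fast algorithm. The count of states in~\cite{LL14} treats returns as additive. Prices are products of gross returns, however, and an equally spaced grid can generate exponentially many of them (Appendix~\ref{asec:states}). A geometric grid avoids this, but a geometric grid from $d$ to $u$ usually misses the point 1. We get around this by giving nature the right to stop, in place of the zero return.

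Assume that $[d_t,u_t]=[d,u]$ for all $t$. Given $\delta>0$, set
\[
m=\Big\lceil\frac{\lambda\ln(u/d)}{4\delta}\Big\rceil,\qquad\rho=(u/d)^{1/m},\qquad H=\{d\rho^i:0\le i\le m\}.
\]
The algorithm evaluates the recursion
\begin{equation}\label{eqn:alg}
v_\tau=g,\qquad v_{t-1}=\max\{g,\ T_Hv_t\}
\end{equation}
at the nodes $x_{t,j}=S_0d^t\rho^j$, $0\le j\le tm$, and outputs $v_0(S_0)$.

\begin{theorem}\label{thm:alg}
For $g\in\Lip$ we have $g_0(S_0)-\delta S_0\le v_0(S_0)\le g_0(S_0)$. The algorithm takes $O(\tau^2m\log^2(2m))$ operations. It also yields a strategy that covers $g$ in the full game from capital $v_0(S_0)+\delta S_0$, using $O(\log(2m))$ operations per round.
\end{theorem}

The proof is in Appendix~\ref{asec:alg}. In the Black-Scholes scaling $\ln(u/d)=O(\tau^{-1/2})$, the running time is $\tilde O(\tau^2+\tau^{3/2}\lambda/\delta)$. When $m=1$, recursion \eqref{eqn:alg} is the ordinary binomial tree with early exercise. That tree therefore gives the adversarial price of any $g\in\Lip$ to within $\lambda S_0\ln(u/d)/4$.

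\myparab{Tightness of the bounds.} For an equally spaced grid through zero, Proposition~\ref{prop:tight} gives a payoff with error at least $\lambda\epsilon S_0/4$ for every $\tau$. So the first bound in Corollary~\ref{cor:arith} is sharp up to the factor $1/(1-\uzeta)$. Appendix~\ref{asec:nozero} shows that the term $\sqrt\tau$ in the second bound is needed. Appendix~\ref{asec:oracle} shows that, for a fixed interval, every deterministic algorithm makes $\Omega(\lambda/\delta)$ oracle calls as $\delta\to0$.

\myparab{Non-uniform uncertainty sets.} Theorems~\ref{thm:sim} and~\ref{thm:main} already allow the intervals to vary with $t$. Appendix~\ref{asec:nonuniform} gives an algorithm for this case. It is slower in $\tau$, but still nearly linear in $1/\delta$.

\section{American and path-dependent options}\label{sec:american}
Theorem~\ref{thm:sim} controls the wealth at all times, and it keeps the whole history of both tree paths close to the true one. We use these two facts in turn.

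Consider an American option that pays $\psi_t(S_t)$ if nature exercises it at time $t$. Its upper bound is the least capital from which the trader can ensure $W_t\ge\psi_t(S_t)$ for all $0\le t\le\tau$. The case $\psi_t=g$ is the one studied in~\cite[Section~5]{LL14}.

\begin{corollary}\label{cor:american}
Suppose all grids are centered with ratio at most $\rho$, and $\psi_t\in\Lip$ for all $t$. The upper bound of the American option exceeds its value on the tree by at most $\gamma(\rho)\lambda S_0$.
\end{corollary}

\begin{proof}
Convert an optimal tree strategy by Theorem~\ref{thm:sim}. By (i), (iii) and Lemma~\ref{lem:interp}, we have $W_t\ge\psi_t(S_t)-\lambda\gamma(\rho)S_t$ for every $t$. The same $\lambda\gamma(\rho)$ extra shares cover the shortfall at all times.
\end{proof}

The next corollary covers Asian options in part (a), and digital, lookback and up-and-in calls in part (b). Part (c) shows that the error is of second order for smooth payoffs with $x^2g''(x)\ge-\Gamma$. With $\Gamma=0$ it recovers the known fact that discretization costs nothing for convex payoffs.

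\begin{corollary}\label{cor:path}
Suppose all grids are centered with ratio at most $\rho$.
\begin{enumerate}
\item[(a)] If $|\Phi(s)-\Phi(s')|\le\sum_tL_t|s_t-s'_t|$ for all $s,s'$, then $V(\Phi)-\hat V(\Phi)\le(\rho-1)S_0\sum_tL_t$.
\item[(b)] If $\Phi$ is non-decreasing in each coordinate, then $\hat V(\Phi)\le V(\Phi)\le\hat V(\Phi_\rho)$, where $\Phi_\rho(s)=\Phi(\rho s)$.
\item[(c)] If $\Phi=g(S_\tau)$ and $g(x)-\Gamma\ln x$ is convex for some $\Gamma\ge0$, then $V(\Phi)-\hat V(\Phi)\le\Gamma(\ln\rho)^2/8$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sim} to an optimal tree strategy for $\Phi$ in (a) and (c), and for $\Phi_\rho$ in (b).

(a) By (ii), $|\omega^i_t-S_t|\le(\rho-1)S_t$. Hence $W_\tau\ge\Phi(S)-(\rho-1)\sum_tL_tS_t$. For each $t$, buy $(\rho-1)L_t$ extra shares at time 0 and sell them at time $t$.

(b) By (ii), $\rho\omega^i_t\ge S_t$ for all $t$. Hence $\hat W(\omega^i)\ge\Phi(\rho\omega^i)\ge\Phi(S)$ for $i=1,2$, and (iii) gives $W_\tau\ge\Phi(S)$.

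(c) Let $X$ equal $\omega^i_\tau$ with probability $p_i$, so that $\E X=S_\tau$. By (iii) and Jensen's inequality,
\[
W_\tau\ge\E g(X)\ge g(S_\tau)-\Gamma(\ln\E X-\E\ln X).
\]
Hoeffding's lemma~\cite{Hoe63} states that $\ln\E e^Z-\E Z\le h^2/8$ if $Z$ lies in an interval of length $h$. Apply it to $Z=\ln X$ with $h=\ln\rho$.
\end{proof}

{\small
\begin{thebibliography}{10}

\bibitem{BHZ15}
E.~Bayraktar, Y.-J. Huang, and Z.~Zhou.
\newblock On hedging American options under model uncertainty.
\newblock {\em SIAM Journal on Financial Mathematics}, 6, 2015. arXiv:1309.2982.

\bibitem{ber05}
P.~Bernhard.
\newblock The robust control approach to option pricing and interval models: an overview.
\newblock In {\em Numerical Methods in Finance}, pages 91--108. Springer, 2005.

\bibitem{CRR79}
J.~C. Cox, S.~A. Ross, and M.~Rubinstein.
\newblock Option pricing: A simplified approach.
\newblock {\em Journal of Financial Economics}, 7(3):229--263, 1979.

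\bibitem{DS14}
Y.~Dolinsky and H.~M. Soner.
\newblock Robust hedging with proportional transaction costs.
\newblock {\em Finance and Stochastics}, 18, 2014. arXiv:1302.0590.

\bibitem{Hoe63}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Kol11}
V.~Kolokoltsov.
\newblock Game theoretic analysis of incomplete markets: emergence of probabilities, nonlinear and fractional Black-Scholes equations.
\newblock arXiv:1105.3053, 2011.

\bibitem{LL14}
H.~Lam and Z.~Liu.
\newblock From Black-Scholes to online learning: Dynamic hedging under adversarial environments.
\newblock arXiv:1406.6084, 2014.

\bibitem{NKTT12}
R.~Nakajima, M.~Kumon, A.~Takemura, and K.~Takeuchi.
\newblock Approximations and asymptotics of upper hedging prices in multinomial models.
\newblock {\em Japan Journal of Industrial and Applied Mathematics}, 29, 2012. arXiv:1007.4372.

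\bibitem{OvL81}
M.~H. Overmars and J.~van Leeuwen.
\newblock Maintenance of configurations in the plane.
\newblock {\em Journal of Computer and System Sciences}, 23(2):166--204, 1981.

\bibitem{Roorda05}
B.~Roorda, J.~Engwerda, and J.~M. Schumacher.
\newblock Performance of hedging strategies in interval models.
\newblock {\em Kybernetika}, 41(5):575--592, 2005.

\bibitem{Smi20}
S.~N. Smirnov.
\newblock A guaranteed deterministic approach to superhedging: sensitivity of solutions of the Bellman--Isaacs equations and numerical methods.
\newblock {\em Computational Mathematics and Modeling}, 31, 2020.

\bibitem{Zha26}
W.~Zhang.
\newblock Exact finite superhedging on conditional return supports under trading constraints.
\newblock arXiv:2612.01659, 2026.

\end{thebibliography}
}

\appendix
\section{Deferred analysis for non-convex payoffs}

\subsection{Grids without the zero return}\label{asec:nozero}
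Let $G_1,\dots,G_\tau$ be grids of ratio at most $\rho$, not necessarily centered. Define independent random variables $N_t$ as follows. If $1\in G_t$, then $N_t=1$. Otherwise $N_t$ has mean one and is supported on the two consecutive points of $G_t$ that enclose 1. Put $M=\prod_tN_t$ and $\kappa=\E(M-1)^+$.

\begin{proposition}\label{prop:nozero}
For every $g\in\Lip$ we have $g_0(S_0)-\hat g_0(S_0)\le(\kappa+\gamma(\rho))\lambda S_0$. For $g(x)=\lambda\min\{x,S_0\}$ the left side equals $\kappa\lambda S_0$.
\end{proposition}

\begin{proof}
Let $X$ be a martingale with $X_0=S_0$ that attains the tree price for the centered grids $G_t\cup\{1\}$. Take it independent of the $N_t$. By Theorem~\ref{thm:main}, $\E g(X_\tau)\ge g_0(S_0)-\gamma(\rho)\lambda S_0$.

Let $I=\{t:X_t=X_{t-1}\}$ and $Z_t=X_t\prod_{s\in I,\,s\le t}N_s$. Thus each gross return of $X$ that equals 1 is replaced by an independent variable of mean one. So $Z$ is a martingale along tree paths for the grids $G_t$, and $\E g(Z_\tau)\le\hat g_0(S_0)$. With $M_I=\prod_{s\in I}N_s$, condition \eqref{eqn:slopes} gives
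\[
g(X_\tau)-g(Z_\tau)\le X_\tau\big(L_+(1-M_I)^+-L_-(M_I-1)^+\big).
\]
Conditionally on $X$, the variable $M_I$ has mean one, so the two positive parts have the same expectation. By Jensen's inequality applied to the factors outside $I$, this expectation is at most $\kappa$. Hence $\E g(X_\tau)-\E g(Z_\tau)\le\kappa\lambda S_0$, which proves the first claim.

Now let $g(x)=\lambda\min\{x,S_0\}$. Then $g_0(S_0)=\lambda S_0$, because $g\le\lambda S_0$ and nature can keep the price constant. For concave $f$ we have $T_{G_t}f(x)=\E f(xN_t)$. If $1\in G_t$, this follows from Jensen's inequality. Otherwise it holds because the chord of $f$ through the two values of $xN_t$ dominates $f$ on $xG_t$. The function $x\mapsto\E f(xN_t)$ is again concave. By induction, $\hat g_0(S_0)=\E g(S_0M)=(1-\kappa)\lambda S_0$.
\end{proof}

For a grid of step $\epsilon$, each $N_t$ has variance at most $\epsilon^2/4$. Therefore
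\[
\kappa=\tfrac12\E|M-1|\le\tfrac12\big(e^{\tau\epsilon^2/4}-1\big)^{1/2}.
\]
If $\tau\epsilon^2\le4$, we use $e^z-1\le2z$ on $[0,1]$. Otherwise we use $\kappa\le1$. In both cases,
\begin{equation}\label{eqn:kappa}
\kappa\le\epsilon\sqrt\tau/2 .
\end{equation}
Suppose that zero lies midway between two grid returns, so that $N_t=1\pm\epsilon/2$ with equal probabilities. Then $M$ is the likelihood ratio of $\tau$ tosses of a coin with heads probability $\frac12+\frac\epsilon4$ against $\tau$ fair tosses, and $\kappa$ is the total variation distance between the two laws. It is classical that this distance is $\Theta(\min\{1,\epsilon\sqrt\tau\})$. For $\uzeta$ bounded away from 1, the worst-case error of this tree is therefore $\Theta(\min\{1,\epsilon\sqrt\tau\}\lambda S_0)$.

\subsection{Proof of Corollary~\ref{cor:arith}}\label{asec:cor}
Let $G$ be the grid of gross returns. Its ratio is at most $\rho=1+\epsilon/(1-\uzeta)$, and $\gamma(\rho)\le\epsilon/(4(1-\uzeta))$. The second entries of the two minima now follow from Theorem~\ref{thm:main}, and from Proposition~\ref{prop:nozero} with \eqref{eqn:kappa}, respectively.

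It remains to prove the bound $\lambda\epsilon\tau S_0/4$. Let $\ell$ be affine with $\ell\ge\hat g_t$ on $xG$. Consecutive points of $xG$ differ by at most $\epsilon x$, and $\hat g_t\in\Lip$. So Lemma~\ref{lem:interp} gives $\hat g_t\le\ell+\lambda\epsilon x/4$ on $[dx,ux]$. Hence
\[
T_{[d,u]}\hat g_t(x)\le\hat g_{t-1}(x)+\lambda\epsilon x/4 .
\]
The operator $T_{[d,u]}$ is monotone and commutes with the addition of linear functions. Backward induction gives $g_t(x)\le\hat g_t(x)+(\tau-t)\lambda\epsilon x/4$.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{asec:alg}
\mypara{Accuracy.} Let $\hat g_t$ be the tree values for the centered grid $G=H\cup\{1\}$. We show that $v_t=\hat g_t$ by backward induction.

First, $T_Gf=\max\{f,T_Hf\}$. The inequality ``$\ge$'' is clear. For ``$\le$'', take an optimal affine function for $H$ and, if necessary, add a positive constant so that it reaches $f(x)$ at $x$. Hence $\hat g_{t-1}=\max\{\hat g_t,T_H\hat g_t\}$, and in particular $\hat g_{t-1}\ge\hat g_t\ge g$. This gives $v_{\tau-1}=\hat g_{\tau-1}$.

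Let $t<\tau$, and suppose the claim holds at $t$ and $t+1$. Then
\[
g\le\hat g_t=\max\{g,T_H\hat g_{t+1}\}\le\max\{g,T_H\hat g_t\},
\]
and so $\hat g_{t-1}=\max\{\hat g_t,T_H\hat g_t\}=\max\{g,T_H\hat g_t\}=v_{t-1}$. Since $\lambda\gamma(\rho)\le\lambda\ln(u/d)/(4m)\le\delta$, Theorem~\ref{thm:main} gives the stated accuracy.

\mypara{Running time.} There are $O(\tau^2m)$ nodes, and $x_{t-1,j}H=\{x_{t,j},\dots,x_{t,j+m}\}$. So $T_Hv_t(x_{t-1,j})$ is the height, above $x_{t-1,j}$, of the upper convex hull of the $m+1$ points $(x_{t,i},v_t(x_{t,i}))$, $j\le i\le j+m$. Passing from $j$ to $j+1$ deletes one point and inserts one.

The data structure of Overmars and van Leeuwen~\cite{OvL81} maintains the convex hull of $n$ planar points in a balanced search tree, at a cost of $O(\log^2n)$ per insertion or deletion. The edge above a given abscissa is then found by binary search. Each node thus costs $O(\log^2(2m))$, and building the first hull of a level costs $O(m\log^2(2m))$. We store the slope of the edge found at each node.

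\mypara{Hedge.} Consider a tree path for $G$ on which $s<\tau$ of the gross returns so far differ from 1. Its current price is a node $x_{s,j}$. Hold as many shares as the slope stored at that node. Starting from $v_0(S_0)$, the wealth is always at least $v_s(x_{s,j})\ge g(x_{s,j})$. Indeed, a gross return of 1 changes neither the node nor the wealth, and any other return preserves the bound because $v_s\ge T_Hv_{s+1}$. Convert this strategy by Theorem~\ref{thm:sim}, keeping only the pair $(s,j)$ for each of the two paths. Then add $\lambda\gamma(\rho)$ shares as in the proof of Theorem~\ref{thm:main}.\qed

\subsection{Non-uniform uncertainty sets}\label{asec:nonuniform}
\begin{proposition}
For arbitrary intervals $[d_t,u_t]$, $g\in\Lip$ and $0<\delta\le\lambda$, one can compute $g_0(S_0)$ to within $\delta S_0$ in $O(\tau N\log^2(2N))$ operations, where $N=\tau+\frac{\lambda\tau}\delta\sum_t\ln(u_t/d_t)$.
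\end{proposition}

\begin{proof}
Let $\rho=1+\delta/(\lambda\tau)$. Round $d_t$ down and $u_t$ up to integer powers $d'_t$ and $u'_t$ of $\rho$. Let $G_t$ consist of all integer powers of $\rho$ in $[d'_t,u'_t]$. Each level of this tree has $O(N)$ prices, so the hull method above computes $\hat g_0(S_0)$ in the stated time. Let $g'_0$ be the upper bound for the enlarged intervals. Theorem~\ref{thm:main} gives $0\le g'_0(S_0)-\hat g_0(S_0)\le\delta S_0$. It suffices to show that $0\le g'_0(S_0)-g_0(S_0)\le\delta S_0$ as well. The first of these inequalities is clear.

Let $f$ satisfy \eqref{eqn:slopes}, and let $\ell\ge f$ on $[d_tx,u_tx]$ be affine. We may assume that the slope of $\ell$ lies in $[L_-,L_+]$, without changing $\ell(x)$. Indeed, suppose it exceeds $L_+$. The line of slope $L_+$ through $(x,\ell(x))$ dominates $\ell$ to the left of $x$, and dominates $f$ to the right of $x$. A slope below $L_-$ is handled symmetrically.

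Now $f-\ell$ is $\lambda$-Lipschitz. Every $w\in[d'_tx,u'_tx]$ is within $(\rho-1)w$ of $[d_tx,u_tx]$, so $f(w)\le\ell(w)+\lambda(\rho-1)w$. Hence $T_{[d'_t,u'_t]}f(x)\le T_{[d_t,u_t]}f(x)+\lambda(\rho-1)x$. Backward induction gives $g'_0(S_0)\le g_0(S_0)+\tau\lambda(\rho-1)S_0=g_0(S_0)+\delta S_0$.
\end{proof}

\section{Price jumps}\label{asec:jump}
In the adversarial jump model of~\cite[Appendix~G]{LL14}, nature has a fixed quota of jumps. After the trader has chosen a position, nature either picks a return from $\mathcal U$, or declares a jump and picks a return from a second set $\mathcal W$.

\begin{corollary}
Suppose $\mathcal U$ and $\mathcal W$ are intervals as in Section~\ref{sec:model}, and each is replaced by a centered grid of ratio at most $\rho$. Then \eqref{eqn:main} holds in the adversarial jump model, for every quota.
\end{corollary}

\begin{proof}
The position \eqref{eqn:rule} depends on neither the interval nor the grid. The trader can therefore take it before learning whether there is a jump, and afterwards apply Lemma~\ref{lem:merge} with the appropriate grid. Record the same declaration in both tree paths. They then use exactly as many jumps as the true path, so they respect the quota. The proofs of Theorem~\ref{thm:sim} and of \eqref{eqn:main} are otherwise unchanged.
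\end{proof}

\section{Lower bounds}

\subsection{Optimality of the constant}
\begin{proposition}\label{prop:tight}
Suppose every grid is centered, and the neighbors of $1$ in it are $1-\alpha$ and $1+\beta$. There is a non-decreasing $\lambda$-Lipschitz payoff with $g(0)=0$ such that, for every $\tau\ge1$,
\[
g_0(S_0)-\hat g_0(S_0)\ge\frac{\alpha\beta}{(\sqrt\alpha+\sqrt\beta)^2}\,\lambda S_0 .
\]
The fraction equals $\epsilon/4$ if $\alpha=\beta=\epsilon$. It equals $\gamma(\rho)$ if $\alpha=1-1/\rho$ and $\beta=\rho-1$.
\end{proposition}

\begin{proof}
By scaling, assume $S_0=\lambda=1$. Let $\eta=\sqrt\beta/(\sqrt\alpha+\sqrt\beta)$. For $a<b$, define the concave function
\[
\Lambda_{a,b}(x)=\min\{\eta(x-a),\ (1-\eta)(b-x)\}.
\]
It is non-positive outside $(a,b)$, and it takes the value $\eta(1-\eta)(b-a)$ at $\eta a+(1-\eta)b$. Put
\[
f=\max\{\Lambda_{1-\alpha,1},\ \Lambda_{1,1+\beta}\},\qquad F=\Lambda_{1-\alpha,1+\beta}.
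\]
Then $f\le F$ and $f(1)=0$. Write $f_t$ and $\hat f_t$ for the value functions of the payoff $f$.

By Jensen's inequality, $\hat f_t\le F$ for all $t$. So $\hat f_t\le0$ on $G_t\setminus\{1\}$, and backward induction gives $\hat f_t(1)\le0$ for all $t$.

In the full game, consider the martingale that moves to $1-\eta\alpha$ or $1+(1-\eta)\beta$ in the first round and then stays there. It shows that
\[
f_0(1)\ge\eta(1-\eta)\,\frac{(1-\eta)\beta\cdot\alpha+\eta\alpha\cdot\beta}{\eta\alpha+(1-\eta)\beta}
=\frac{\alpha\beta}{(\sqrt\alpha+\sqrt\beta)^2},
\]
where we used $\eta\alpha+(1-\eta)\beta=\sqrt{\alpha\beta}$. Finally, $g(x)=f(x)-f(0)+(1-\eta)x$ has slopes in $[0,1]$. Adding an affine function changes both prices by the same amount.
\end{proof}

\subsection{Two assets}\label{asec:two}
\begin{proposition}
Let two assets start at price 1, with the pair of returns in $[-\epsilon,\epsilon]^2$ in each round, where $\epsilon\le1/(10\tau)$. For some 1-Lipschitz function of the two final prices, restricting the returns to $\{-\epsilon,0,\epsilon\}^2$ lowers the upper bound by $\Omega(\epsilon\sqrt\tau)$. The implied constant is absolute.
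\end{proposition}

\begin{proof}
Call the prices $A_t$ and $B_t$. They stay in $[0.9,1.11]$, so $B_t\ge\frac34A_t$. Put $X_t=A_t-1$, $Z_t=2(B_t-1)-X_t$ and $\nu=\epsilon\sqrt\tau$. The increments of $X$ and $Z$ are at most $4\epsilon$ in absolute value. Under any martingale law, Azuma's inequality therefore gives $\E Y^4=O(\nu^4)$ for $Y\in\{X_\tau,Z_\tau\}$. By H\"older's inequality, for an absolute constant $C$,
\begin{equation}\label{eqn:holder}
\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}\le C\nu^{4/3}(\E|Y|)^{2/3}.
\end{equation}
Consider the payoff $|X_\tau|-K|Z_\tau|$, with a constant $K$ to be chosen.

In the full game, let the first return $r$ be $\pm\epsilon$ with equal probabilities, and let the second be $rA_{t-1}/(2B_{t-1})$. This is a martingale law with $Z\equiv0$ and $\E X_\tau^2\ge0.81\nu^2$. By \eqref{eqn:holder}, the upper bound is at least $\E|X_\tau|\ge c\nu$, where $c>0$ is absolute.

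On the tree, $|Z_t-Z_{t-1}|\ge\frac12|X_t-X_{t-1}|$. This is clear if the second return is zero. Otherwise $|Z_t-Z_{t-1}|\ge(2B_{t-1}-A_{t-1})\epsilon\ge A_{t-1}\epsilon/2$. So every martingale law on the tree has $\E X_\tau^2\le4\,\E Z_\tau^2$. By \eqref{eqn:holder} and Young's inequality,
\[
\E|X_\tau|\le2\sqrt C\,\nu^{2/3}(\E|Z_\tau|)^{1/3}\le c\nu/2+K\,\E|Z_\tau|
\]
for a large enough absolute constant $K$. By linear programming duality, the tree price is at most $c\nu/2$. Dividing the payoff by its Lipschitz constant completes the proof.
\end{proof}

\subsection{Number of oracle calls}\label{asec:oracle}
The single-round argument of~\cite[Appendix~H.2]{LL14} works for every $\tau$, and we repeat it for completeness. Let $\zeta=\min\{\uzeta_1,\ozeta_1\}$. Suppose a deterministic algorithm has error at most $\delta S_0$ on all non-decreasing $\lambda$-Lipschitz payoffs, and makes $n$ queries on $g(x)=\lambda x/2$.

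Each of $((1-\zeta)S_0,S_0)$ and $(S_0,(1+\zeta)S_0)$ contains an unqueried open interval of length $\zeta S_0/(n+1)$. On each of these two intervals, add to $g$ a tent with slopes $\pm\lambda/2$. The algorithm's output does not change. The price rises by at least the height $\lambda\zeta S_0/(4(n+1))$ of the tents, since a martingale can move to the two peaks and stay there. Hence $n+1\ge\lambda\zeta/(8\delta)$.

\subsection{Size of the equally spaced tree}\label{asec:states}
Fix rational $d$ and $u$, and let $\epsilon=1/n$, where $dn$ and $un$ are integers. The gross returns are $j/n$ for $dn\le j\le un$. If this range contains $P$ primes, unique factorization gives at least $\binom{P+\tau-1}{\tau}$ distinct prices at time $\tau$. For fixed $L$ and $\delta$, the step used in~\cite{LL14} has $n$ of order $\tau^2$. The prime number theorem then gives $P>\tau$ for large $\tau$, so the last level has at least $\binom{2\tau}{\tau}\ge2^\tau$ prices. This is why Theorem~\ref{thm:alg} uses a geometric grid.

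\end{document}
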